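# On the Approximate Realization of Functions on Sets of Low Dimension by Three-Layer Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**—*Let $K\subset\mathbf R^n$ be a compact set which can be covered by $O(\delta^{-d})$ balls of radius $\delta$. We prove that a function of Hölder order $s$ is realized on $K$, with uniform error $O(N^{-s/d})$, by a network with one hidden layer of $N$ sigmoid units. This holds for every sigmoid function if $s<d$. It holds for every $s>0$ if the sigmoid is smooth and its derivatives decay at least quadratically, as for the logistic function. No manifold structure is required of $K$. For $s\le1$ the bound can be made independent of $n$, with an arbitrarily small loss in the exponent. Lower bounds for the ramp function, and for the logistic function on suitable sets of every dimension, show that the order is optimal up to a logarithmic factor. If $K$ contains a segment and $s>d$, the order fails for some sigmoid.*

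**Keywords**—Neural network, Sigmoid function, Hidden layer, Number of units, Box dimension, Uniform approximation, Partial coloring.

## 1. INTRODUCTION

Funahashi (1989) proved that a continuous function on any compact set $K\subset\mathbf R^n$ is a uniform limit of three-layer networks, whichever sigmoid function is used in the hidden layer. Cybenko (1989) and Hornik, Stinchcombe, and White (1989) obtained related theorems, and Leshno, Lin, Pinkus, and Schocken (1993) extended them to nonpolynomial output functions. These theorems do not count the hidden units.

The count has been studied mainly on cubes and balls. For functions of smoothness $s$ and smooth nonpolynomial output functions, Mhaskar (1996) obtained the error $O(N^{-s/n})$ with $N$ units. For the output function $t_+^k$, which is the threshold function when $k=0$, this order was proved for $s\le k+(n+1)/2$ by Petrushev (1998) in $L^2$. Uniform estimates were given by Yang and Zhou (2023) and by Mao, Siegel, and Xu (2024). Maiorov and Meir (2000) gave lower bounds of order $(N\log N)^{-s/n}$. Recent work on smooth output functions treats Euclidean domains (Fu & Wang, 2026; Li, Mao, & Xu, 2026a) and spheres (Li, Mao, & Xu, 2026b).

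In applications the inputs often fill a set whose dimension $d$ is much smaller than $n$. Networks with several hidden layers are known to profit from this. Shaham, Cloninger, and Coifman (2018) and Schmidt-Hieber (2019) treated manifolds, and Nakada and Imaizumi (2020) obtained the exponent $s/d$ under a condition on the box dimension alone. Their constructions use the first hidden layers to locate the input in a small piece of $K$. Gaussian kernel methods, whose units are already local, also adapt to the box dimension (Hamm & Steinwart, 2021).

A single sigmoid unit is constant along hyperplanes and cannot locate the input in this way. For one hidden layer, Bach (2017) treated functions which depend on a linear subspace, and Mhaskar (2020) treated functions given by integral representations. One can also project $K$ linearly into a smaller space, but the usual embedding theorems require more than $2d$ coordinates, so half of the exponent is lost. We know of no earlier theorem which gives the order $N^{-s/d}$ with one hidden layer on general compact sets.

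In this paper we prove such a theorem. For $s<d$ it holds under exactly Funahashi's hypotheses on the output function, and it contains his theorem as a corollary. For the logistic function and similar smooth sigmoids it holds for all $s$. The starting point is an integral formula of the type of Irie and Miyake (1988), applied to a function which has been cut off near $K$. The integral is replaced by a short sum by means of partial coloring, and the remaining error is corrected at the next finer scale.

## 2. THREE-LAYER NETWORKS AND THE SIZE OF THE INPUT SET

A *sigmoid function* is a nonconstant, bounded, nondecreasing, continuous function $\phi$ on $\mathbf R$. A three-layer network with $N$ hidden units computes a function

$$\tilde f(x)=\sum_{i=1}^N c_i\,\phi(w_i\cdot x-\theta_i),\qquad w_i\in\mathbf R^n,\quad c_i,\theta_i\in\mathbf R. \tag{1}$$

For a nonempty compact set $K\subset\mathbf R^n$, let $E_N(f)$ be the infimum of $\max_K|f-\tilde f|$ over all functions (1).

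Let $\mathcal N(K,\delta)$ be the least number of closed balls of radius $\delta$, with centers in $K$, which cover $K$. Our only assumption on $K$ is that, for some real numbers $A,d>0$,

$$\mathcal N(K,\delta)\le A\delta^{-d}\qquad(0<\delta\le1). \tag{2}$$

This holds for compact $d$-dimensional Lipschitz manifolds, for their finite unions, and for every compact set of upper box dimension less than $d$.

Write $s=\ell+\sigma$ with an integer $\ell\ge0$ and $0<\sigma\le1$. For $f$ on $\mathbf R^n$, let $\|f\|_{(s)}$ be the largest of the suprema of $|\partial^\alpha f|$ for $|\alpha|\le\ell$ and the $\sigma$-Hölder constants of $\partial^\alpha f$ for $|\alpha|=\ell$. We say that $f$ has *Hölder order* $s$ if this norm is finite. Thus order 1 means bounded and Lipschitz.

## 3. APPROXIMATE REALIZATION ON SETS OF LOW DIMENSION

### Theorem 1.

Let $K$ satisfy (2) and let $0<s<d$. For every sigmoid function $\phi$, every $f$ of Hölder order $s$, and every $N\ge1$,

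$$E_N(f)\le C\,\|f\|_{(s)}\,N^{-s/d}. \tag{3}$$

The constant $C$ depends only on $n,A,d,s$.

### Theorem 2.

Let $K$ satisfy (2), let $s>0$ be arbitrary, and put $r=\lfloor s\rfloor+1$. Let $\phi$ be a sigmoid function of class $C^{r+1}$ such that

$$\sup_t\,(1+|t|)^{2}|\phi^{(l)}(t)|<\infty\qquad(1\le l\le r+1). \tag{4}$$

Then (3) holds with a constant depending only on $n,A,d,s,\phi$.

*Example.* The functions $1/(1+e^{-t})$, $\tanh t$, $\arctan t$ and the normal distribution function satisfy (4) for every $r$.

### Corollary 1.

Let $K$ have diameter at most 1 and satisfy (2) with $d>1$. Suppose that $|f(x)-f(y)|\le\Omega(|x-y|)$ on $K$, where $\Omega\ge0$ is concave and nondecreasing. Then, for every sigmoid function,

$$E_{N+1}(f)\le C(n,A,d)\,\Omega(N^{-1/d}).$$

After rescaling, every compact set satisfies these conditions with $d=\max(n,2)$. Every continuous function on it has such an $\Omega$ with $\Omega(0+)=0$. Hence Corollary 1 contains Theorem 1 of Funahashi (1989).

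### Corollary 2.

Let $K$ have diameter at most 1 and satisfy (2). Let $0<s\le1$, and suppose that $|f|\le1$ and $|f(x)-f(y)|\le|x-y|^s$ on $K$. Assume either that $s\le d$ and $\phi$ is any sigmoid function, or that $\phi$ is as in Theorem 2. Then, for each $0<\eta<1/2$,

$$E_N(f)\le C\,N^{-(1-\eta)s/d}.$$

The constant depends only on $A,d,s,\eta$, and in the second case on $\phi$. In particular, it does not depend on $n$.

The next theorem shows how far these results are sharp. In it, $c>0$ is independent of $N\ge2$, and $a>0$ is a constant.

### Theorem 3.

(a) Let $\phi(t)=\min(1,\max(0,t))$ be the ramp function, and suppose that $\mathcal N(K,\delta)\ge a\delta^{-d}$ for $0<\delta\le1$. Then, for every $s>0$,

$$\sup_{\|f\|_{(s)}\le1}E_N(f)\ge c\,(N\log N)^{-s/d}. \tag{5}$$

(b) Let $\phi(t)=1/(1+e^{-t})$. Then (5) holds for every $s>0$ if $K\subset[0,1]^n$ contains at least $a2^{jd}$ points of $2^{-j}\mathbf Z^n$ for each $j\ge0$. For every $0<d\le n$ there is such a set which also satisfies (2).

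(c) Suppose that $K$ contains a segment. There is $f\in C_c^\infty(\mathbf R^n)$ such that, for each $\eta>0$, some sigmoid function gives $E_N(f)\ge cN^{-1-\eta}$. Thus on such a set Theorem 1 does not extend to any $s>d$.

### Remark 1.

A mapping into $\mathbf R^m$ is treated component by component, which multiplies the number of hidden units by $m$.

In Sections 4, 6 and 7, $C$ denotes constants which may depend on $n,A,d,s$ and on the function $\psi$ introduced below, unless stated otherwise.

## 4. PRELIMINARY 1 (MOLLIFIERS, AN INTEGRAL FORMULA)

Put $r=\lfloor s\rfloor+1$. We call a real function $\psi\in C^{r+1}(\mathbf R)$ a *profile* if $\int\psi\ne0$ and

$$|\psi^{(l)}(t)|\le C_\psi(1+|t|)^{-2}\qquad(0\le l\le r+1). \tag{6}$$

Fix a profile. We use the Fourier transform $\hat u(\xi)=\int u(x)e^{-i\xi\cdot x}dx$. Choose $0<b\le1$ such that $\hat\psi$ has no zero in $[-b,b]$.

Let $\rho$ be a real Schwartz function on $\mathbf R^n$ such that $\hat\rho=1$ near the origin and $\hat\rho=0$ for $|\xi|\ge b$. Put $\rho_M(x)=M^n\rho(Mx)$ for $M\ge1$. The integral of $\rho$ is 1 and its higher moments vanish, so Taylor's formula gives

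$$\|f-\rho_M*f\|_\infty\le CM^{-s}\|f\|_{(s)}, \tag{7}$$

$$\|\partial^\alpha(v-\rho_M*v)\|_\infty\le CM^{|\alpha|-r}\max_{|\beta|=r}\|\partial^\beta v\|_\infty\qquad(|\alpha|\le r), \tag{8}$$

where $v\in C^r_c(\mathbf R^n)$. Let $d\omega$ be the uniform probability measure on the unit sphere $\mathbf S\subset\mathbf R^n$. The following lemma is the formula of Irie and Miyake (1988) in polar coordinates, with an estimate of the density.

### Lemma 1.

Let $v$ be a real continuous function with compact support, and let $u=\rho_M*v$. There is a real, bounded, continuous function $h$ on $\mathbf S\times\mathbf R$ such that

$$u(x)=\int_{\mathbf S}\int_{\mathbf R}h(\omega,\theta)\,\psi(M\omega\cdot x-\theta)\,d\theta\,d\omega,\qquad \iint h^2\,d\theta\,d\omega\le CM^n\|v\|_2^2 .$$

*Proof.* By Fourier inversion in polar coordinates,

$$u(x)=c_nM^n\int_{\mathbf S}\int_{-b}^b\hat u(M\tau\omega)\,|\tau|^{n-1}e^{i\tau M\omega\cdot x}\,d\tau\,d\omega .$$

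For $|\tau|\le b$ we have $e^{i\tau t}=\hat\psi(\tau)^{-1}\int e^{i\tau\theta}\psi(t-\theta)\,d\theta$. Fubini's theorem gives the representation with

$$h(\omega,\theta)=c_nM^n\int_{-b}^b\hat u(M\tau\omega)\,|\tau|^{n-1}\hat\psi(\tau)^{-1}e^{i\tau\theta}\,d\tau .$$

This function is bounded and continuous. It is real because the integrand is conjugated when $\tau$ changes sign. By Plancherel's theorem and $|\tau|\le1$,

$$\iint h^2\le CM^{2n}\int_{\mathbf S}\int_{-b}^b|\hat u(M\tau\omega)|^2|\tau|^{n-1}d\tau\,d\omega\le CM^n\|u\|_2^2\le CM^n\|v\|_2^2 .$$

q.e.d.

## 5. PRELIMINARY 2 (LOVETT–MEKA'S PARTIAL COLORING THEOREM)

### Theorem (Lovett–Meka)

Let $z_1,z_2,\ldots\in\mathbf R^q$ and $\lambda_1,\lambda_2,\ldots\ge0$ satisfy $\sum_i e^{-\lambda_i^2/16}\le q/16$. Then there is $\chi\in[-1,1]^q$ with at least $q/2$ coordinates equal to $\pm1$ and with $|\chi\cdot z_i|\le\lambda_i|z_i|$ for all $i$.

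Lovett and Meka (2015; Theorem 4 of the arXiv version, with starting point 0) prove this for finitely many vectors, with $|\chi_a|\ge1-\delta$ in place of $|\chi_a|=1$, for any small $\delta>0$. The form above follows by compactness of the cube.

Let $I$ be a finite set and $B\ge1$. We call $V\subset[-1,1]^I$ *$B$-simple* if, for every probability measure $\nu$ on $I$ and every $0<\epsilon\le1$, the set $V$ contains an $\epsilon$-net of itself in $L^2(\nu)$ with at most $(B/\epsilon)^B$ elements.

We shall also use the fact that $q$ closed half-spaces of $\mathbf R^k$ give at most $(q+1)^k$ membership patterns. This is the usual bound on the number of cells of a hyperplane arrangement.

### Lemma 2.

(i) Let $Q\subset\mathbf R^k$ be a ball of radius $R$, and let $v_a:Q\to[-1,1]$ $(a\in I)$ have Lipschitz constants at most $2/R$. Then $\{(v_a(x))_a:x\in Q\}$ is $B$-simple with $B=B(k)$. A union of $q$ such sets is $B(k,q)$-simple.

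(ii) Let each $v_a$ be the indicator function of a slab $\{p_a\le w_a\cdot x<p'_a\}$ in $\mathbf R^k$. Then $\{(v_a(x))_a:x\in Q\}$ is $B(k)$-simple for every $Q\subset\mathbf R^k$.

*Proof.* For (i), take an $(\epsilon R/2)$-net of $Q$.

For (ii) we use the argument of Dudley (1978). Take a maximal family of vectors at mutual distances greater than $\epsilon$, and let $T$ be its size. We may assume that $T\ge3$. Any two of the vectors differ on a set of $\nu$-measure greater than $\epsilon^2$. Draw $q=\lceil2\epsilon^{-2}\log T\rceil$ indices independently from $\nu$. With positive probability they distinguish all pairs. Hence $T\le(2q+1)^k\le(7\epsilon^{-2}\log T)^k$. Since $(\log T)^k\le C(k)\sqrt T$, we obtain $T\le C(k)\epsilon^{-4k}$. q.e.d.

The next lemma shortens a sum while changing it little at all test points. Repeated partial coloring was used for this purpose by Matoušek (1996) and, for neural networks, by Siegel (2023). An estimate of the same kind for trigonometric sums, in terms of the $\ell^2$ norm of the coefficients, is due to DeVore and Temlyakov (1995).

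### Lemma 3.

Let $\mu_a\ge0$ and $c_a\in\mathbf R$ for $a\in I$. For each of $P$ labels $Q$, let a vector $\kappa_Q\in[0,1]^I$ and a $B$-simple set $V_Q$ be given. Suppose that, with $S,D>0$,

$$\sum_a\mu_ac_a^2\le S^2,\qquad \sum_a\mu_a\kappa_{Q,a}\le D\quad\text{for all }Q .$$

Let $N>0$ be real and put $L=\log(2+P/N)$. Then there are $\mu_a'\ge0$, at most $N$ of them nonzero, such that for all $Q$ and all $v\in V_Q$,

$$\sum_a\mu'_ac_a^2\le S^2,\qquad\sum_a\mu'_a\kappa_{Q,a}\le CDL, \tag{9}$$

$$\Big|\sum_a(\mu'_a-\mu_a)\,c_a\,\kappa_{Q,a}\,v_a\Big|\le CS\sqrt D\,\frac{L}{\sqrt N}. \tag{10}$$

Here $C$ depends only on $B$.

*Proof.* Replacing $\mu$ by $\mu/D$ and $c$ by $c\sqrt D/S$, we may assume that $S=D=1$. If $N<64$, take $\mu'=0$ and use the Cauchy–Schwarz inequality. Let $N\ge64$.

First put $\mu_a=0$ whenever $|c_a|<N^{-1/2}$. This changes each sum $\sum\mu_ac_a\kappa_{Q,a}v_a$ by at most $N^{-1/2}$. We then repeat the following round as long as the number $p$ of nonzero weights exceeds $N$.

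At the start of a round we have $\sum\mu_ac_a^2\le1$ and $\sum\mu_a\kappa_{Q,a}\le Y$ for all $Q$. In the first round $Y=1$. Let $I'$ be the set of indices with $0<\mu_ac_a^2\le2/p$. Then $|I'|\ge p/2$, and $\mu_a\le2N/p$ on $I'$. The vectors

$$z_Q=(\mu_a\kappa_{Q,a})_{a\in I'},\qquad u_Q=(\mu_ac_a\kappa_{Q,a})_{a\in I'}$$

therefore satisfy

$$|z_Q|^2\le 2NY/p,\qquad |u_Q|^2\le 2Y/p. \tag{11}$$

For each $Q$ with $u_Q\ne0$, let $\nu_a=u_{Q,a}^2/|u_Q|^2$ on $I'$ and $\nu_a=0$ elsewhere. For $l\ge1$ choose a $2^{-l}$-net $W_l\subset V_Q$ in $L^2(\nu)$ with at most $(B2^l)^B$ elements, and put $W_0=\{0\}$. To each $w\in W_l$ attach some $w^-\in W_{l-1}$ at distance at most $2^{1-l}$. The vector $(u_{Q,a}(w_a-w_a^-))_{a\in I'}$ has length at most $2^{1-l}|u_Q|$. We call it a link of level $l$.

Put $L'=L+\log(64(1+B^B))$ and $\lambda_l=4\sqrt{L'+(B+1)l}$. We apply the Lovett–Meka theorem in $\mathbf R^{I'}$ to:

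- the vector $(\mu_ac_a^2)_{a\in I'}$, with threshold 0;
- the vectors $z_Q$, with threshold $\lambda_0$;
- the links of level $l$, with threshold $\lambda_l$.

Its hypothesis holds, because the sum of the exponentials is at most

$$1+Pe^{-L'}\Big(1+\sum_{l\ge1}(B2^l)^Be^{-(B+1)l}\Big)\le1+\frac N{64}\le\frac{|I'|}{16}.$$

Changing the sign of the resulting $\chi$ if necessary, we may assume that at least $p/8$ of its coordinates equal $-1$. Replace $\mu_a$ by $(1+\chi_a)\mu_a$ for $a\in I'$.

The new weights are nonnegative, at most $7p/8$ of them are nonzero, and $\sum\mu_ac_a^2$ is unchanged. By (11), the next round can start with $\sqrt Y$ increased by $\lambda_0\sqrt{N/p}$. Adding the links from an element of $W_l$ down to $W_0$, and letting $l\to\infty$, we obtain for every $v\in V_Q$

$$\Big|\sum_{a\in I'}\chi_au_{Q,a}v_a\Big|\le|u_Q|\sum_{l\ge1}2^{1-l}\lambda_l\le C\sqrt{LY/p}. \tag{12}$$

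The successive values of $p$ decrease geometrically and exceed $N$, so the sum of $p^{-1/2}$ over all rounds is at most $CN^{-1/2}$. Hence $Y\le CL$ throughout, which proves (9). Summing (12) over the rounds proves (10). q.e.d.

## 6. PRELIMINARY 3 (EXPANSION OF A FUNCTION ON $K$)

Let $K$ satisfy (2). For $M\ge1$ put

$$K_M=\{x:\operatorname{dist}(x,K)\le1/M\},\qquad [g]_M=\max_{|\alpha|\le r}\ \max_{K_M}\ M^{-|\alpha|}|\partial^\alpha g| .$$

A *block of scale $M$* is a finite sum

$$G(x)=\sum_{a\in I}\mu_ac_a\,\psi(M\omega_a\cdot x-\theta_a),\qquad\mu_a\ge0,\quad\omega_a\in\mathbf S. \tag{13}$$

Its *length* is $|I|$, its *mass* is $\sum\mu_ac_a^2$, and its *overlap* is

$$\max_{x\in K}\sum_a\mu_a(1+|M\omega_a\cdot x-\theta_a|)^{-2}.$$

### Lemma 4.

Let $g\in C^r(\mathbf R^n)$ satisfy $[g]_M\le H$, where $H>0$. Let $\Lambda\ge4$ and $M'=\Lambda M$. There is a block $G$ of scale $M'$, with length at most $\Lambda^{n+2r}M'^d$, mass at most $C_0\Lambda^nM^dH^2$ and overlap at most $C_0$, such that

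$$[g-G]_{M'}\le C_0\Lambda^{-r}H .$$

The constant $C_0$ does not depend on $g,H,M,\Lambda$.

*Proof.* Take a smooth function $\zeta$ which equals 1 on $K_{2M}$, vanishes outside $K_M$, and satisfies $|\partial^\alpha\zeta|\le CM^{|\alpha|}$ for $|\alpha|\le r$. It is obtained by mollifying the indicator function of the $3/(4M)$-neighborhood of $K$.

Put $v=\zeta g$. Then $|\partial^\alpha v|\le CM^{|\alpha|}H$ for $|\alpha|\le r$. By (2), the set $K_M$ has volume at most $CM^{d-n}$, so

$$\|v\|_2^2\le CM^{d-n}H^2 .$$

Let $u=\rho_{M'}*v$. Since $v=g$ near $K_{M'}$, (8) gives $[g-u]_{M'}\le C\Lambda^{-r}H$. Lemma 1 represents $u$ at scale $M'$ by a density with $\iint h^2\le C\Lambda^nM^dH^2$.

Cover $K_{M'}$ by $P\le AM'^d$ balls $Q$ of radius $2/M'$, with centers $x_Q$. Put

$$\kappa_Q(\omega,\theta)=(1+|M'\omega\cdot x_Q-\theta|)^{-2},$$

so that $\iint\kappa_Q=2$. Since $h$ is bounded, (6) allows us to differentiate the integral for $u$ up to $r$ times. It also allows us to restrict $\theta$ to a large interval, with arbitrarily small error in these derivatives on $K_{M'}$.

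Now take a sufficiently fine Riemann sum, with cell measures $\mu_a$, points $(\omega_a,\theta_a)$ and values $c_a=h(\omega_a,\theta_a)$. It is a block $U$ of scale $M'$ for which

$$[u-U]_{M'}\le\Lambda^{-r}H,\qquad\sum\mu_ac_a^2\le C\Lambda^nM^dH^2,\qquad\sum\mu_a\kappa_{Q,a}\le3,$$

where $\kappa_{Q,a}=\kappa_Q(\omega_a,\theta_a)$.

For $x\in Q$, the quantity $(1+|M'\omega_a\cdot x-\theta_a|)^{-2}$ is within a factor 9 of $\kappa_{Q,a}$. Let $V_Q$ consist of the vectors

$$\left(\frac{\omega_a^\alpha\,\psi^{(|\alpha|)}(M'\omega_a\cdot x-\theta_a)}{9C_\psi\,\kappa_{Q,a}}\right)_a,\qquad x\in Q,\quad|\alpha|\le r .$$

By (6), the coordinates are bounded by 1 and are $M'$-Lipschitz in $x$. By Lemma 2(i), $V_Q$ is $B$-simple with $B=B(n,r)$.

Apply Lemma 3 with $N=\Lambda^{n+2r}M'^d$, so that $L\le\log(2+A)$. Let $G$ be the block with the new weights $\mu_a'$, omitting the zero terms. The bounds on its mass and overlap follow from (9). By (10),

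$$[U-G]_{M'}\le C\,(\Lambda^nM^dH^2/N)^{1/2}\le C\Lambda^{-r}H .$$

Adding the three errors proves the lemma. q.e.d.

We now apply Lemma 4 repeatedly, each time to the error left by the preceding steps. A similar correction of residuals is used in multilevel interpolation by radial functions (Floater & Iske, 1996).

### Proposition

There is $\Lambda\ge4$, depending only on $n,A,d,s,\psi$, with the following property. Put $M_j=\Lambda^j$. For each $f$ with $\|f\|_{(s)}\le1$ there are blocks $G_j$ of scale $M_j$ $(j\ge1)$ such that

$$\text{length}(G_j)\le CM_j^d,\qquad\text{mass}(G_j)\le CM_j^{d-2s},\qquad\text{overlap}(G_j)\le C, \tag{14}$$

$$\max_K\Big|f-\sum_{j=1}^JG_j\Big|\le CM_J^{-s}\qquad(J\ge0). \tag{15}$$

*Proof.* Since $r>s$, we can fix $\Lambda\ge4$ with $C_0\Lambda^{-r}\le\Lambda^{-s}/2$. Put $f_j=\rho_{M_j}*f$ for $j\ge0$.

The function $f_{j+1}-f_j$ has its spectrum in $|\xi|\le M_{j+1}$. By (7) and Bernstein's inequality, there is $C_1$ such that

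$$[f_0]_1\le C_1,\qquad[f_{j+1}-f_j]_{M_{j+1}}\le C_1M_j^{-s}.$$

Put $C_2=2C_1\Lambda^s$. We construct the blocks so that $g_j=f_j-G_1-\cdots-G_j$ satisfies $[g_j]_{M_j}\le C_2M_j^{-s}$. This is true for $j=0$. If it is true for $j$, let $G_{j+1}$ be given by Lemma 4 with $g=g_j$, $M=M_j$ and $H=C_2M_j^{-s}$. Then

$$[g_{j+1}]_{M_{j+1}}\le[g_j-G_{j+1}]_{M_{j+1}}+[f_{j+1}-f_j]_{M_{j+1}}\le\big(\tfrac12C_2+C_1\Lambda^s\big)M_{j+1}^{-s}=C_2M_{j+1}^{-s}.$$

Lemma 4 gives (14). The bound on $g_J$, together with (7), gives (15). q.e.d.

## 7. PROOF OF THEOREMS

We may assume that $\|f\|_{(s)}\le1$. For both theorems it suffices to find, for each $J\ge1$, a network with at most $CM_J^d$ hidden units and error at most $CM_J^{-s}$. Indeed, given $N$, we take the largest $J$ whose network has at most $N$ units. For the remaining small $N$ we take the zero network.

### Proof of Theorem 2

Following Funahashi (1989, Lemma 1), put $\psi(t)=\phi(t+1)-\phi(t-1)$. By (4), this function satisfies (6), and $\int\psi=2(\phi(\infty)-\phi(-\infty))\ne0$. Thus $\psi$ is a profile.

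Each term of a block is computed by two hidden units. By (14), $G_1+\cdots+G_J$ is a network with at most $CM_J^d$ units. Its error is bounded by (15). q.e.d.

### Proof of Theorem 1

Fix an infinitely differentiable profile $\psi$ supported in $[0,1]$, independently of $\phi$, and apply the Proposition. We shall replace the blocks first by step functions and then by networks.

For the second replacement we need one more variable. If $G_j$ is written as in (13), put

$$G_j(x,y)=\sum_a\mu_ac_a\,\psi(M_j\omega_a\cdot x-\theta_a-y),\qquad y\in\mathbf R .$$

*Step 1.* Let $\Delta_{l,i}=[i2^{-l},(i+1)2^{-l})$ for $l\ge0$ and $0\le i<2^l$. Consider the step functions which equal $\psi(i2^{-l})$ on $\Delta_{l,i}$. Their successive differences give a uniformly convergent series

$$\psi=\sum_{l\ge0}\sum_i\gamma_{l,i}\,1_{\Delta_{l,i}},\qquad|\gamma_{l,i}|\le C2^{-l}.$$

Hence $G_j=\sum_lG_{j,l}$ uniformly, where

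$$G_{j,l}(x,y)=\sum_{a,i}\mu_a\,(c_a\gamma_{l,i})\,1_{\Delta_{l,i}}(M_j\omega_a\cdot x-\theta_a-y).$$

This is a combination of at most $C2^lM_j^d$ indicator functions of slabs in $\mathbf R^{n+1}$. We apply Lemma 3 to it, with indices $(a,i)$, weights $\mu_a$ and coefficients $c_a\gamma_{l,i}$. By (14), we can take $S^2=C2^{-l}M_j^{d-2s}$.

Cover $K\times[-1,1]$ by $P\le C2^{l(d+1)}M_j^d$ sets $Q$. Each is the product of a ball of radius $2^{-l}/M_j$, centered at a point $x_Q\in K$, and a subinterval of $[-1,1]$ of length $2^{-l}$. Put $\kappa_{Q,(a,i)}=1$ if the slab $(a,i)$ meets $Q$, and $\kappa_{Q,(a,i)}=0$ otherwise.

For a given $a$, at most four slabs meet $Q$, and none does unless $|M_j\omega_a\cdot x_Q-\theta_a|\le3$. The bound on the overlap in (14) therefore allows us to take $D=C$. Let $V_Q$ be the set of vectors formed by the values of the slab indicators at the points of $Q$. It is $B(n+1)$-simple by Lemma 2(ii).

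Thus, for every real $R>0$, some combination of at most $R$ slab indicators differs from $G_{j,l}$ on $K\times[-1,1]$ by at most

$$C\,2^{-l/2}M_j^{d/2-s}R^{-1/2}\log\big(2+2^{l(d+1)}M_j^d/R\big). \tag{16}$$

*Step 2.* Fix $\beta$ with $s<\beta<d$. For $1\le j\le J$ put $t=M_J/M_j$, and define the integer $l_j\ge0$ by $2^{l_j}\le t^\beta<2^{l_j+1}$.

We keep the terms $G_{j,l}$ with $l<l_j$ unchanged. For $l=l_j+k$ with $k\ge0$, we use Step 1 with

$$R=M_j^d\,t^\beta\,2^{-k/2}.$$

For large $k$ we have $R<1$, and the replacement is zero. The resulting function $F_j$ is therefore a finite combination of slab indicators, whose number is at most

$$CM_j^dt^\beta=CM_J^d\,t^{\beta-d}.$$

By (16), on $K\times[-1,1]$,

$$|G_j-F_j|\le CM_j^{-s}t^{-\beta}\sum_{k\ge0}2^{-k/4}(1+k+\log t)\le CM_J^{-s}\,t^{s-\beta}(1+\log t). \tag{17}$$

As $j$ varies, $t$ runs through distinct powers of $\Lambda$, and both exponents $\beta-d$ and $s-\beta$ are negative. Hence $F=\sum_{j\le J}F_j$ contains at most $CM_J^d$ slab indicators. With $G=\sum_{j\le J}G_j$,

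$$|F-G|\le CM_J^{-s}\quad\text{on }K\times[-1,1]. \tag{18}$$

*Step 3.* Put $\Phi=\phi(\infty)-\phi(-\infty)>0$. Let $Z$ be a random variable with distribution function $(\phi-\phi(-\infty))/\Phi$. For $\epsilon>0$,

$$\mathbf E\,1_{[p,p')}(z-\epsilon Z)=\frac1\Phi\Big[\phi\Big(\frac{z-p}\epsilon\Big)-\phi\Big(\frac{z-p'}\epsilon\Big)\Big].$$

So $\tilde f_\epsilon(x)=\mathbf E\,F(x,\epsilon Z)$ is a network (1) with two hidden units for each slab. By (18), for $x\in K$,

$$|\tilde f_\epsilon(x)-G(x,0)|\le CM_J^{-s}+(\|F\|_\infty+\|G\|_\infty)\,\mathbf P(|\epsilon Z|>1)+\mathbf E\,|G(x,\epsilon Z)-G(x,0)| .$$

The functions $F$ and $G$ are bounded, and $G$ is uniformly continuous. Hence the last two terms tend to zero uniformly in $x$ as $\epsilon\to0$.

By (15), for small $\epsilon$ the network $\tilde f_\epsilon$ has error at most $CM_J^{-s}$ on $K$. Only the choice of $\epsilon$, and none of the constants, depends on $\phi$. q.e.d.

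### Remark 2.

For the rectifier $\phi(t)=\max(t,0)$, the estimate (3) holds when $s<2d$. To see this, use the piecewise linear interpolants of $\psi$ in Step 1. Their differences are combinations of hat functions with coefficients $O(4^{-l})$, and each hat function is computed by three units. The variable $y$ and Step 3 are not needed, and Lemma 2(i) replaces Lemma 2(ii). The bound (16) gains a factor $2^{-l}$, so (17) gains a factor $t^{-\beta}$. It remains to choose $s/2<\beta<d$.

### Proof of Corollary 1

Put $\delta=N^{-1/d}$ and $\lambda=\Omega(\delta)/\delta$. Concavity and monotonicity give $\Omega(t)\le\Omega(\delta)+\lambda t$ for all $t\ge0$. Hence the $\lambda$-Lipschitz function

$$g(x)=\inf_{y\in K}\,\big(f(y)+\lambda|x-y|\big)$$

satisfies $|f-g|\le\Omega(\delta)$ on $K$.

Fix $x_0\in K$ and truncate $g-g(x_0)$ at $\pm\lambda$. This does not change it on $K$, and the result has norm at most $\lambda$ in the Hölder class of order 1. Theorem 1 realizes it with $N$ units and error at most $C\lambda\delta=C\Omega(\delta)$. One more unit, with $w=0$, supplies the constant $g(x_0)$. q.e.d.

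### Proof of Corollary 2

We use a random linear embedding, in the manner of Hunt and Kaloshin (1999). No constant in this proof depends on $n$.

Put $\gamma=\eta/2$ and fix an integer $p>2d/\gamma$. Let $\Gamma$ be a $p\times n$ matrix of independent standard normal variables. For a unit vector $z$, the vector $\Gamma z$ is standard normal in $\mathbf R^p$. For $t\ge1$, the probability that $|\Gamma z|\notin[1/t,t]$ is therefore at most $C_pt^{-p}$.

For $j\ge0$, let $X_j\subset K$ be a $2^{-j}$-net with at most $A2^{jd}$ points. The series $\sum_j2^{(2d-p\gamma)j}$ converges. By the union bound there are a constant $\lambda\ge1$ and a matrix $\Gamma$ such that

$$\lambda^{-1}2^{-\gamma j}|x-y|\le|\Gamma(x-y)|\le\lambda2^{\gamma j}|x-y|\qquad(x,y\in X_j\cup X_{j+1},\ j\ge0). \tag{19}$$

For $x\in K$ choose $x_j\in X_j$ with $|x-x_j|\le2^{-j}$. Summing (19) along $x_j,x_{j+1},\ldots$ gives

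$$|\Gamma(x-x_j)|\le C2^{-(1-\gamma)j}.$$

Thus $\Gamma K\subset\mathbf R^p$ satisfies (2) with the exponent $d'=d/(1-\gamma)$ and a constant independent of $n$. Moreover, for distinct $x,y\in K$ and every $j$,

$$|\Gamma(x-y)|\ge\lambda^{-1}2^{-\gamma j}\big(|x-y|-C'2^{-(1-2\gamma)j}\big),$$

where $C'\ge1$. Take the least $j$ for which the subtracted term is at most $|x-y|/2$. Since $|x-y|\le1$, we obtain

$$|\Gamma(x-y)|\ge c\,|x-y|^{(1-\gamma)/(1-2\gamma)}.$$

Consequently $f=g\circ\Gamma$ on $K$, where $g$ is Hölder continuous on $\Gamma K$ with exponent $s'=s(1-2\gamma)/(1-\gamma)$. By McShane's extension and truncation, $g$ extends to $\mathbf R^p$ with $\|g\|_{(s')}\le C$.

We have $s'/d'=(1-\eta)s/d$, and $s'<d'$ if $s\le d$. Apply Theorem 1 or Theorem 2 to $g$ on $\Gamma K$. Composing the resulting network with $\Gamma$ changes only its input weights. q.e.d.

## 8. LOWER BOUNDS (PROOF OF THEOREM 3)

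Parts (a) and (b) follow the method of counting sign patterns used by Maiorov and Meir (2000).

Suppose that $K$ contains points $x_1,\ldots,x_P$ at mutual distances at least $\delta$, where $\delta\le1$. Smooth bumps with disjoint supports give, for every choice of signs, a function with $\|f\|_{(s)}\le1$ and $f(x_i)=\pm c\delta^s$. If networks with $N$ units produce fewer than $2^P$ patterns of nonzero signs at these points, then $E_N(f)\ge c\delta^s$ for one of these functions.

We take $P=\lceil C_3N\log N\rceil$ with $C_3$ large. Under the hypothesis of (a) or of (b), such points exist with $\delta\ge cP^{-1/d}$. It therefore suffices to show that the number of patterns is at most $P^{CN}$ with $C$ independent of $C_3$, since this is less than $2^P$ when $C_3$ is large.

*Proof of (a).* For one unit, the sets $\{i:w\cdot x_i-\theta\ge0\}$ and $\{i:w\cdot x_i-\theta\ge1\}$ can be chosen in at most $(2P+1)^{n+1}$ ways. Fix these sets for all $N$ units. Each value $\tilde f(x_i)$ is then a fixed linear form in the $(n+2)N$ quantities given by $c$, $c\theta$ and the coordinates of $cw$ for each unit. These forms have at most $(P+1)^{(n+2)N}$ patterns of nonzero signs. The total is at most $(2P+1)^{(2n+3)N}$.

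*Proof of (b).* Take the points from $K\cap2^{-j}\mathbf Z^n$, where $j$ is least with $a2^{jd}\ge P$. For $x=2^{-j}z$ with $z\in\{0,\ldots,2^j\}^n$,

$$\phi(w\cdot x-\theta)=\big(1+y_0\,y_1^{z_1}\cdots y_n^{z_n}\big)^{-1},\qquad y_0=e^\theta,\quad y_l=e^{-w_l/2^j}.$$

After clearing the positive denominators, $\tilde f(x_i)$ has the sign of a polynomial in $q=(n+2)N$ variables, of degree at most $D=CN2^j$. By the theorem of Warren (1968), $P\ge q$ real polynomials of degree at most $D$ in $q$ variables have at most $(4eDP/q)^q$ patterns of nonzero signs. Since $2^j\le CP^{1/d}$, this is at most $P^{CN}$.

To construct an example, choose a set $T$ of positive integers with $|T\cap[1,j]|=\lfloor jd/n\rfloor$ for all $j$. Let $K$ be the $n$-th Cartesian power of

$$\Big\{\sum_{i\in T}e_i2^{-i}:e_i\in\{0,1\}\Big\}.$$

This set contains $2^{n\lfloor jd/n\rfloor}$ points of $2^{-j}\mathbf Z^n$ and is covered by the same number of cubes of side $2^{-j}$.

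*Proof of (c).* Parametrize the segment by $t\in[0,1]$, and choose $f\in C_c^\infty(\mathbf R^n)$ equal to $t$ on it. Define $\gamma$ by $1/(1-\gamma)=1+\eta$. Let $X\subset[0,1]$ be the Cantor set obtained by keeping two end intervals of ratio $\lambda=2^{-1/\gamma}$ at each stage. Let $\phi$ be its Cantor function, extended by 0 and 1. This is a sigmoid function, and it is constant on every interval which misses $X$.

We claim that, for $q\ge1$, the part of $X$ in any interval of length $\ell>0$ is covered by $Cq^\gamma$ intervals of length $\ell/q$. If $\ell\ge1$, use the first stage whose intervals have length at most $\ell/q$. If $\ell<1$, the given interval meets at most three intervals of the last stage whose intervals have length at least $\ell$. Each of these contains at most $2(q/\lambda)^\gamma$ intervals of the first stage with length at most $\ell/q$. This proves the claim.

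Divide $[0,1]$ into $q$ equal parts. By the claim, each hidden unit is nonconstant on at most $Cq^\gamma$ of them. If $q>CNq^\gamma$, the whole network is constant on some part, and its error there is at least $1/(2q)$. Such an integer $q$ exists with $q\le C'N^{1+\eta}$. q.e.d.

## 9. SUMMARY

We proved that on a compact set with covering numbers $O(\delta^{-d})$, one hidden layer of $O(\epsilon^{-d/s})$ units realizes a function of Hölder order $s$ within $\epsilon$. The output function may be any sigmoid when $s<d$, and any sigmoid satisfying (4) when $s$ is arbitrary. Thus a single hidden layer attains the exponent which was known on such sets for networks with several hidden layers. For $s\le1$, under the hypotheses of Corollary 2, a slightly larger number of units suffices independently of the number of inputs.

The proofs establish the existence of the networks and do not show that a learning rule finds them. We have not closed the logarithmic gap between (3) and (5). For arbitrary sigmoids we have also not decided the case $s=d$, or the best range of $s$ on sets which contain no segment.
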